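# Optimal bounds for linear functionals on quantile functions of κ-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonpositive bounds of Rychlik (2007) for square integrable functionals on standardized monotone functions are all equal to zero. We show how far they can be improved for quantile functions of $\kappa$-concave distributions, $\kappa<1$. Strictly negative bounds exist if and only if $\kappa>-1/2$. For such $\kappa$, and for a class of functionals containing expected order statistics, trimmed means and spacings, we reduce the optimal bounds to maximization over one parameter. The bound for the sample minimum is explicit. For arbitrary $L$-statistics no reduction is possible, because the functions attaining negative bounds are dense.

*Mathematics subject classification:* 26D15, 60E15, 62G30.
*Key words and phrases:* linear functional, optimal bound, log-concave distribution, order statistic.

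## 1. Introduction and motivation

For $h\in L^2=L^2(0,1)$ put

$$T_h(g)=(g,h)=\int_0^1 gh,\qquad h_0=h-\int_0^1h,\qquad H(x)=\int_0^xh_0 .$$

Rychlik [13] determined the supremum of $T_h$ over the set $\mathcal C$ of nondecreasing functions with $g\perp1$ and $\|g\|=1$. If $H$ takes a negative value, the supremum is positive and comes from the projection method of Moriguti [11]. If $H>0$ on $(0,1)$, two-valued functions suffice, and by [13, Theorem 4] the supremum equals

$$-\inf_{0<x<1}\frac{H(x)}{[x(1-x)]^{1/2}}. \tag{1.1}$$

However, the Schwarz inequality gives $H(x)=o(x^{1/2})$ as $x\searrow0$. Hence (1.1) is zero for every such $h$. The growth of $h_0$ proposed in [13] for obtaining a negative value is incompatible with square integrability. We ask how much regularity of $g$ is needed for a negative bound, and what the optimal bounds are then.

Fix $\kappa<1$ and write $\alpha=1-\kappa$. Let $\mathcal J$ be the set of positive concave functions on $(0,1)$, and define

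$$\mathcal K_\kappa=\{0\}\cup\{g\in L^2\cap C^1(0,1):\ g\perp1,\ g'=J^{-\alpha}\text{ for some }J\in\mathcal J\},$$

$$\mathcal C_\kappa=\mathcal K_\kappa\cap\mathcal C,\qquad B_\kappa(h)=\sup_{g\in\mathcal C_\kappa}T_h(g).$$

The elements of $\mathcal C_\kappa$ are the standardized quantile functions of nondegenerate $\kappa$-concave distributions with finite variance (Borell [2], Bobkov [1]). These are the distributions supported on an interval on which the density $p$ makes $p^\gamma/\gamma$ concave, where $\gamma=\kappa/(1-\kappa)$ and $p^0/0$ means $\ln p$. Thus $\kappa=0$ gives the log-concave distributions. The value $\kappa=1/d$ covers the marginals of uniform distributions on convex bodies in $\mathbb R^d$.

Let $X_1,\dots,X_n$ be independent with a common distribution function $F$, mean $\mu$ and variance $\sigma^2$, and let $X_{i:n}$ be their order statistics. Then

$$\mathbb E\sum_{i=1}^nc_i\frac{X_{i:n}-\mu}{\sigma}=T_h\Big(\frac{F^{-1}-\mu}{\sigma}\Big),\qquad h=\sum_{i=1}^nc_if_{i:n},$$

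where $f_{i:n}(x)=n\binom{n-1}{i-1}x^{i-1}(1-x)^{n-i}$. So $B_\kappa(h)$ is the optimal mean-variance bound for an $L$-statistic. Every polynomial $h$ arises in this way.

We use two conditions on $h\in L^2\cap C^1(0,1)$:

**(P)** the set $\{h'>0\}$ is an interval, possibly empty, and $(h')^{-1/\alpha}$ is convex on it;

**(N)** the function $-h$ satisfies (P).

Log-concavity of $h'$ on that interval implies (P) for every $\kappa$.

Section 2 shows that, for $\kappa>-1/2$ and under (P), a positive bound is attained by a truncated generalized Pareto distribution. Section 3 shows that negative bounds exist exactly when $\kappa>-1/2$, and that under (N) they are attained by two-sided generalized Pareto distributions. Each of these families has one parameter. Together they give the optimal upper and lower bounds for all order statistics, trimmed means and spacings. For example, if $-1/2<\kappa<1$, then

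$$\mathbb EX_{1:n}\leqslant\mu-\frac{(n-1)\sqrt{1+2\kappa}}{n+\kappa}\,\sigma,$$

and the constant is optimal. Section 4 treats functionals which need not satisfy (N), and shows that some such condition is indispensable.

Nonpositive bounds for $L$-statistics were studied further by Goroncy [4] and Rychlik [14]. Goroncy and Rychlik [5, 6] evaluated order statistics and spacings over families defined by the convex transform order, such as the distributions with increasing failure rate. Those families allow atoms and impose a one-sided condition.

For log-concave densities, the closest result is due to Pinelis [12]; see also Grechuk and Zabarankin [7] and the references there. He reduced the bounds on $\mathbb P(X_1\geqslant b)$, and on certain expectations $\mathbb E\varphi(X_1)$, to the same two families that we obtain for $\kappa=0$. His functionals are linear in $F$, whereas ours are not. Comparison with two-sided exponential distributions by counting sign changes was used for moments by Eitan [3] and by Melbourne, Roysdon, Tang and Tkocz [10]. Here we count the sign changes of the integrated residual of $h$. We know of no earlier determination of these bounds for general order statistics, even for $\kappa=0$.

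Since $\inf_{\mathcal C_\kappa}T_h=-B_\kappa(-h)$, it is enough to discuss upper bounds.

## 2. Positive bounds

In this section $-1/2<\kappa<1$. If $r\in L^2$, $r\perp1$ and $R(x)=\int_0^xr$, then

$$(r,g)=-\int_0^1Rg',\qquad g\in\mathcal K_\kappa. \tag{2.1}$$

This follows from the Fubini theorem, applied on each half of the interval. In particular $T_h(g)=-\int_0^1Hg'$.

The convexity in the following lemma is known; see Matsuda and Wong [9, Proposition 4.2] for $\kappa=0$, and Zobel and Munk [16] for general results of this kind.

**LEMMA 1.** *The set $\mathcal K_\kappa$ is a convex cone, and $\mathcal C_\kappa$ is compact in $L^2$. For every $J\in\mathcal J$ there is a unique $g_J\in\mathcal C_\kappa$ with derivative proportional to $J^{-\alpha}$. Pointwise convergence in $\mathcal J$ implies convergence of $g_J$ in $L^2$.*

*Proof.* The function

$$\Phi(y,z)=(y^{-\alpha}+z^{-\alpha})^{-1/\alpha},\qquad y,z>0, \tag{2.2}$$

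is increasing and homogeneous, and it is concave by the reverse Minkowski inequality. Hence $\Phi(J_1,J_2)\in\mathcal J$ for $J_1,J_2\in\mathcal J$, which proves convexity.

If $J(1/2)=1$, concavity gives

$$2\min\{x,1-x\}\leqslant J(x)\leqslant2. \tag{2.3}$$

These normalized functions form a compact set under locally uniform convergence, which for them is the same as pointwise convergence. Since $\alpha<3/2$, the functions $\int_{1/2}^xJ^{-\alpha}$ have a common square integrable majorant. By dominated convergence they depend continuously on $J$ in $L^2$. None is constant, so centering and normalizing preserve the continuity. □

For $0\leqslant\theta\leqslant1$ put

$$A_\theta(x)=\theta x+(1-\theta)(1-x),\qquad \Lambda_\theta(x)=\min\Big\{\frac x\theta,\frac{1-x}{1-\theta}\Big\},$$

with $\Lambda_0=1-x$ and $\Lambda_1=x$. Define

$$u_\theta=g_{A_\theta},\qquad v_\theta=g_{\Lambda_\theta}.$$

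For $\kappa=0$ the $u_\theta$ represent the truncated exponential distributions, including the uniform one, and the $v_\theta$ represent the asymmetric Laplace distributions. The two curves have common ends:

$$u_0(x)=v_0(x)=\sqrt{1+2\kappa}\;\frac{1-(1+\kappa)(1-x)^\kappa}{\kappa},\qquad u_1(x)=v_1(x)=-v_0(1-x). \tag{2.4}$$

Formulas with $\kappa$ in a denominator are read as limits at $\kappa=0$.

**LEMMA 2.** *Let $0\ne g\in\mathcal K_\kappa$, $0\leqslant s<t\leqslant1$ and $(s,t)\neq(0,1)$. There are a positive multiple $\bar g$ of some $u_\theta$ and a positive multiple $\tilde g$ of some $v_{\theta'}$ such that*

$$\tilde g'\leqslant g'\leqslant\bar g'\ \text{ on }(s,t),\qquad \bar g'\leqslant g'\leqslant\tilde g'\ \text{ on }(0,1)\setminus(s,t).$$

*If $t=1$, we can take $\theta=0$ and $\theta'=1$. Moreover, for $r$ and $R$ as in (2.1),*

$$\{R<0\}=(s,t)\ \Longrightarrow\ (r,\bar g)\geqslant(r,g), \tag{2.5}$$

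$$\{R>0\}=(s,t)\ \Longrightarrow\ (r,\tilde g)\geqslant(r,g). \tag{2.6}$$

*Proof.* Let $g'=J^{-\alpha}$. By concavity, $J(x)/x$ is nonincreasing and $J(x)/(1-x)$ is nondecreasing. For $0<s<t<1$, let $A$ be the affine function agreeing with $J$ at $s$ and $t$, and let

$$\Lambda(x)=\min\Big\{J(s)\frac xs,\ J(t)\frac{1-x}{1-t}\Big\}. \tag{2.7}$$

For $s=0$ take $A=J(t)x/t$ and $\Lambda=J(t)(1-x)/(1-t)$. For $t=1$ take $A=J(s)(1-x)/(1-s)$ and $\Lambda=J(s)x/s$.

In all cases $A$ and $\Lambda$ are positive on $(0,1)$. They satisfy $A\leqslant J\leqslant\Lambda$ on $(s,t)$, and $\Lambda\leqslant J\leqslant A$ elsewhere. Set $\bar g'=A^{-\alpha}$ and $\tilde g'=\Lambda^{-\alpha}$. Then $R(\bar g'-g')\leqslant0$ everywhere in case (2.5), and $R(\tilde g'-g')\leqslant0$ everywhere in case (2.6). It remains to apply (2.1). □

**LEMMA 3.** *Let $g\in\mathcal C_\kappa$, $r=h_0-cg$ and $R(x)=\int_0^xr$.*

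*(i) If (N) holds and $c\leqslant0$, then $\{R>0\}$ is an open interval, possibly empty.*

*(ii) If (P) holds and $c\geqslant0$, then $\{R<0\}$ is an open interval, possibly empty. If in addition $c>0$ and $R$ is not concave, then $R$ does not vanish identically on any interval.*

*Proof.* Statement (i) follows from (ii) applied to $-h$ and $-c$. Assume (P), and let $g'=J^{-\alpha}$, so that $r'=h'-cJ^{-\alpha}$.

We claim that $\{r'>0\}$ is an interval. This is clear for $c=0$. For $c>0$ we have $r'<0$ outside $\{h'>0\}$. On $\{h'>0\}$, the function $r'$ has the sign of the concave function $J-(c/h')^{1/\alpha}$, and the claim follows. If $c>0$ and $R$ is not concave, this concave function is positive somewhere. Then $r'=R''$ has at most two zeros, which proves the last assertion.

Suppose that $x<y<z$, $R(x)<0$, $R(y)\geqslant0$ and $R(z)<0$. Since $R(0)=R(1)=0$, the function $r$ takes the signs $-,+,-,+$ at four successive points. Hence $r'$ takes the signs $+,-,+$ at three successive points, contrary to the claim. □

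**THEOREM 1.** *Let $-1/2<\kappa<1$, let $h$ satisfy (P), and suppose that $B_\kappa(h)>0$. Then*

$$B_\kappa(h)=\max_{0\leqslant\theta\leqslant1}T_h(u_\theta),$$

*and the bound is attained by exactly one element of $\mathcal C_\kappa$.*

*Proof.* By Lemma 1 there is a maximizer $g$; write $g'=J^{-\alpha}$. Put $c=B_\kappa(h)$ and $r=h_0-cg$. For $k\in\mathcal K_\kappa$ and $\varepsilon\geqslant0$ we have $T_h(g+\varepsilon k)\leqslant c\|g+\varepsilon k\|$, with equality at $\varepsilon=0$. Differentiation gives

$$(r,k)\leqslant0=(r,g),\qquad k\in\mathcal K_\kappa. \tag{2.8}$$

If $k$ is another maximizer, (2.8) yields $(g,k)\geqslant1$, so $k=g$.

If $R\equiv0$, then $h'=cJ^{-\alpha}$. By (P) the concave function $J$ is also convex, and so $g$ is one of the $u_\theta$.

Otherwise $R$ takes both signs, because $\int Rg'=0$. In particular it is not concave. By Lemma 3, $\{R<0\}$ is a nonempty proper subinterval of $(0,1)$, and $\{R\neq0\}$ is dense. For $\bar g$ from Lemma 2 we have $R(\bar g'-g')\leqslant0$, while (2.8) gives

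$$0\geqslant(r,\bar g)=-\int_0^1R(\bar g'-g').$$

Therefore $\bar g'=g'$ on a dense set, and so $g=\bar g$. □

We now check the conditions for the standard $L$-statistics. The trimmed sum $X_{k:n}+\dots+X_{l:n}$ corresponds to $h=\sum_{i=k}^lf_{i:n}$. For $1<k\leqslant l<n$ the derivative telescopes to

$$h'(x)=x^{k-2}(1-x)^{n-1-l}\,[a(1-x)^m-bx^m],\qquad m=l-k+1,$$

with some $a,b>0$. The function $(y^m-z^m)^{1/m}$ is concave for $y\geqslant z\geqslant0$. Hence $|h'|$ is log-concave on each side of its single zero in $(0,1)$. If $k=1$ or $l=n$, then $h'$ is a constant multiple of a product of powers of $x$ and $1-x$. Thus all order statistics and trimmed means satisfy both (P) and (N).

The spacing $X_{i+1:n}-X_{i:n}$ has $H=-\binom nix^i(1-x)^{n-i}$. The polynomial $h'=H''$ has only real zeros, and at most two of them lie in $(0,1)$. It is positive on a single subinterval. A polynomial with only real zeros is log-concave on any interval where it is positive. So $h$ satisfies (P) and $-h$ satisfies (N).

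For the sample maximum the parameter can often be eliminated.

**THEOREM 2.** *If $0<\kappa<1$ and $n\geqslant(1+1/\kappa)^2$, then*

$$B_\kappa(f_{n:n})=\frac{\sqrt{1+2\kappa}}{\kappa}\Big(1-\prod_{j=2}^n\frac j{j+\kappa}\Big),$$

*and the bound is attained by $u_0$.*

*Proof.* Let $h=f_{n:n}$. By (2.4), the right-hand side equals $c=T_h(u_0)$, and $0<c<u_0(1)=\sqrt{1+2\kappa}/\kappa$. The function $r=h_0-cu_0$ satisfies $(r,u_0)=0$ and

$$r(1)>n-1-(1+2\kappa)/\kappa^2\geqslant0 .$$

Hence $R$ is negative near $1$ and takes both signs. By Lemma 3, $\{R<0\}=(s,1)$ with $s>0$. For any $g\in\mathcal C_\kappa$, the function $\bar g$ of Lemma 2 is a multiple of $u_0$. So $(r,g)\leqslant(r,\bar g)=0$, that is, $T_h(g)\leqslant c(u_0,g)\leqslant c$. □

## 3. Nonpositive bounds

We first locate the point where negative bounds begin.

**THEOREM 3.** *If $\kappa\leqslant-1/2$, then $B_\kappa(h)\geqslant0$ for every $h\in L^2$. If $-1/2<\kappa<1$, then $B_\kappa(h)<0$ for every $h\in L^2$ with $H\geqslant0$ and $H\not\equiv0$.*

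*Proof.* We have $\mathcal C_\lambda\subset\mathcal C_\kappa$ for $\kappa<\lambda<1$, because $J^\beta$ is concave for $0<\beta<1$. Consider the function $v_0$ of (2.4) with $\lambda$ in place of $\kappa$. It has unit norm, and tends to zero locally uniformly as $\lambda\searrow-1/2$. Hence it tends to zero weakly, which proves the first claim. In the second case $T_h<0$ on $\mathcal C_\kappa$ by (2.1), and this set is compact. □

From now on $-1/2<\kappa<1$. Put $z(y)=(1-y^\kappa)/\kappa$. An antiderivative of $\Lambda_\theta^{-\alpha}$ equals $-\theta z(x/\theta)$ for $x<\theta$, and $(1-\theta)z\big(\frac{1-x}{1-\theta}\big)$ for $x>\theta$. We have

$$\int_0^1z=\frac1{1+\kappa},\qquad\int_0^1z^2=\frac2{(1+\kappa)(1+2\kappa)}.$$

Therefore the variance $\sigma_\theta^2$ of this antiderivative and the value of the functional at $v_\theta$ are

$$\sigma_\theta^2=\frac{1-2\alpha\theta(1-\theta)}{(1+\kappa)^2(1+2\kappa)},\qquad T_h(v_\theta)=-\frac1{\sigma_\theta}\int_0^1H\Lambda_\theta^{-\alpha}. \tag{3.1}$$

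The next theorem is the counterpart of (1.1).

**THEOREM 4.** *Let $-1/2<\kappa<1$, let $h$ satisfy (N), and put*

$$b_\kappa(h)=\max_{0\leqslant\theta\leqslant1}T_h(v_\theta).$$

*If $b_\kappa(h)\leqslant0$, then $B_\kappa(h)=b_\kappa(h)$. If $b_\kappa(h)<0$, then every maximizer in $\mathcal C_\kappa$ is one of the $v_\theta$.*

*Proof.* We first show that $B_\kappa(h)\leqslant0$. Suppose that $T_h(g)>0$ for some $g\in\mathcal C_\kappa$, so that $H$ takes a negative value. If $H\leqslant0$ everywhere, then $T_h(v_\theta)>0$ for all $\theta$. Otherwise, Lemma 3 with $c=0$ shows that $\{H>0\}$ is a nonempty proper subinterval, and (2.6) gives $T_h(\tilde g)\geqslant T_h(g)>0$. Both cases contradict $b_\kappa(h)\leqslant0$.

Now take any $g\in\mathcal C_\kappa$, and put $c=T_h(g)\leqslant0$ and $r=h_0-cg$. Then $(r,g)=0$. We claim that $(r,v_\theta)\geqslant0$ for some $\theta$. This is trivial if $R\equiv0$. Otherwise $R$ takes both signs, and the claim follows from Lemma 3 and (2.6). Since $c\leqslant0$, the Schwarz inequality gives

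$$T_h(v_\theta)\geqslant c\,(g,v_\theta)\geqslant c=T_h(g).$$

If $c<0$, the last inequality is strict unless $g=v_\theta$. □

Theorems 1 and 4 together show that, under (P) and (N),

$$B_\kappa(h)=\max_{0\leqslant\theta\leqslant1}\max\{T_h(u_\theta),T_h(v_\theta)\}. \tag{3.2}$$

This gives the optimal upper and lower bounds for every order statistic and every trimmed mean. For a spacing, the upper bound is given by Theorem 1, and the strictly positive lower bound by Theorem 4.

For a single order statistic with $n\geqslant2$, it is easy to tell which theorem applies. If $1<i<n$, then $f_{i:n}-1$ has the signs $-,+,-$, so $\{H>0\}=(s,1)$ for some $0<s<1$. By Lemma 2, each value $T_h(g)$ is at most a positive multiple of $T_h(v_1)$. If $i=1$ or $i=n$, then $H$ has a fixed sign. In all cases $B_\kappa(f_{i:n})$ has the sign of

$$T_{f_{i:n}}(v_1)=\frac{\sqrt{1+2\kappa}}\kappa\Big[(1+\kappa)\prod_{j=i}^n\frac j{j+\kappa}-1\Big].$$

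This comparison is in the spirit of van Zwet [15]. For log-concave distributions, the bound is negative if and only if $\sum_{j=i}^n1/j>1$.

The sample minimum, for which (1.1) gives zero, admits a closed form.

**THEOREM 5.** *For $-1/2<\kappa<1$ and $n\geqslant2$,*

$$B_\kappa(f_{1:n})=-\frac{(n-1)\sqrt{1+2\kappa}}{n+\kappa}. \tag{3.3}$$

*The only maximizers are $v_0$ and $v_1$ if $n=2$, and $v_0$ if $n\geqslant3$.*

*Proof.* By (2.4), the right-hand side of (3.3) equals $T_{f_{1:n}}(v_0)$.

Let $n=2$, so that $H=x(1-x)$, and write $\tau=\theta(1-\theta)$. Then

$$\int_0^1H\Lambda_\theta^{-\alpha}=\frac{1-2\tau}{1+\kappa}-\frac{1-3\tau}{2+\kappa}=\frac{1-\alpha\tau}{(1+\kappa)(2+\kappa)}.$$

By (3.1),

$$T_{f_{1:2}}(v_\theta)=-\frac{\sqrt{1+2\kappa}}{2+\kappa}\cdot\frac{1-\alpha\tau}{\sqrt{1-2\alpha\tau}} .$$

The last fraction exceeds one unless $\tau=0$. Theorem 4 settles this case.

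Let $n\geqslant3$ and $g\in\mathcal C_\kappa\setminus\{v_0\}$, with $g'=J^{-\alpha}$. Put $D(x)=\int_0^x(g-v_0)$, so that $D(0)=D(1)=0$ and $D\not\equiv0$. The ratio $g'/v_0'$ is proportional to $[(1-x)/J(x)]^\alpha$, which is nonincreasing. So $D'$ is first nondecreasing and then nonincreasing, with either part possibly absent. In particular $D'$ cannot take the signs $+,-,+$. Hence there is $x_0\in[0,1]$ such that $D\leqslant0$ on $[0,x_0]$ and $D\geqslant0$ on $[x_0,1]$.

The case $n=2$ gives

$$2\int_0^1D=T_{f_{1:2}}(g)-T_{f_{1:2}}(v_0)\leqslant0 .$$

The function $w=-f_{1:n}'=n(n-1)(1-x)^{n-2}$ is nonnegative and strictly decreasing. Therefore

$$T_{f_{1:n}}(g)-T_{f_{1:n}}(v_0)=\int_0^1wD<w(x_0)\int_0^1D\leqslant0. \qquad\square$$

For log-concave distributions we obtain $\mathbb EX_{1:n}\leqslant\mu-(1-1/n)\sigma$, with equality for the exponential one. When $n=2$, this also follows from the classical comparison of the first two absolute moments of the symmetric log-concave variable $X_1-X_2$.

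Theorems 2 and 5 have a geometric consequence. Let $Y_1,\dots,Y_n$ be independent and uniformly distributed on a convex body in $\mathbb R^d$, $d\geqslant2$, with mean zero and identity covariance matrix. By Brunn's concavity principle their marginals are $1/d$-concave. So for every unit vector $e$,

$$\frac{(n-1)\sqrt{d(d+2)}}{nd+1}\leqslant\mathbb E\max_{i\leqslant n}\langle Y_i,e\rangle\leqslant\sqrt{d(d+2)}\,\Big(1-\prod_{j=2}^n\frac{jd}{jd+1}\Big).$$

The left inequality holds for $n\geqslant2$, and the right one for $n\geqslant(d+1)^2$. For the regular simplex, equality holds on the right when $e$ points to a vertex, and on the left for the opposite direction. These are the optimal inner and outer radii of the expected convex hull of the sample. As $n\to\infty$, we recover the radii $\sqrt{(d+2)/d}$ and $\sqrt{d(d+2)}$ of Kannan, Lovász and Simonovits [8, Theorem 4.1] for the body itself.

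## 4. Bounds for arbitrary functionals

We now drop condition (N). Near the critical value of $\kappa$, the family $v_\theta$ is still asymptotically extremal for every bounded $h$ with $H\geqslant0$. This gives the exact rate at which the improvement on (1.1) disappears.

**THEOREM 6.** *If $h$ is bounded, $H\geqslant0$ and $H\not\equiv0$, then*

$$\lim_{\kappa\searrow-1/2}\frac{B_\kappa(h)}{\sqrt{1+2\kappa}}=-\min_{0\leqslant\theta\leqslant1}\frac{\int_0^1H\Lambda_\theta^{-3/2}}{2\sqrt{1-3\theta(1-\theta)}}<0 .$$

*Proof.* Let $-1/2<\kappa<0$, and define $b_\kappa(h)<0$ as in Theorem 4. We have $H\leqslant M\Lambda_{1/2}$ for some constant $M$, and $\Lambda_\theta\geqslant\Lambda_{1/2}/2$. By dominated convergence, $\int H\Lambda_\theta^{-\alpha}$ is continuous in $(\theta,\alpha)\in[0,1]\times[1,3/2]$. Hence, by (3.1), $b_\kappa(h)/\sqrt{1+2\kappa}$ has the stated limit. It remains to prove that $B_\kappa(h)/b_\kappa(h)\to1$.

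Fix $0<\delta<1/2$. Let $g\in\mathcal K_\kappa$ have $g'=J^{-\alpha}$ with $J(1/2)=1$. Take $\tilde g$ from Lemma 2 with $(s,t)=(\delta,1-\delta)$. By (2.3) and (2.7),

$$\delta^{3/2}\Lambda_{1/2}^{-\alpha}\leqslant\tilde g'\leqslant\Lambda_{1/2}^{-3/2}. \tag{4.1}$$

The norm of a centered increasing function is monotone in its derivative, since

$$\|g\|^2=\iint(\min\{x,y\}-xy)\,g'(x)g'(y)\,dx\,dy .$$

We have $g'\leqslant\delta^{-3/2}$ on $(\delta,1-\delta)$, and $g'\leqslant\tilde g'$ elsewhere. So $\|g\|\leqslant\|\tilde g\|+\delta^{-3/2}$. Also $\|\tilde g\|\geqslant\delta^{3/2}\sigma_{1/2}$ by (4.1). Consequently

$$\|g\|\leqslant(1+\delta^{-3}\sigma_{1/2}^{-1})\,\|\tilde g\| .$$

Next, $\tilde g'\leqslant g'$ on $(\delta,1-\delta)$, and (4.1) gives $\int H\tilde g'\leqslant\int Hg'+3M\sqrt\delta$. By (2.3), $\int Hg'\geqslant2^{-3/2}\int H$. Hence

$$\int_0^1H\tilde g'\leqslant(1+M'\sqrt\delta)\int_0^1Hg',$$

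where $M'$ depends only on $h$. Combining the two estimates, we get

$$1\geqslant\frac{B_\kappa(h)}{b_\kappa(h)}\geqslant\frac1{(1+\delta^{-3}\sigma_{1/2}^{-1})(1+M'\sqrt\delta)} .$$

Since $\sigma_{1/2}\to\infty$ as $\kappa\searrow-1/2$, it suffices to pass to this limit and then let $\delta\searrow0$. □

For fixed $\kappa$ the situation is different. In [13], a single one-parameter family serves all functionals with nonpositive bounds. The last theorem shows that this fails completely on $\mathcal C_\kappa$, even for $L$-statistics.

**THEOREM 7.** *Let $-1/2<\kappa<1$, $g_0\in\mathcal C_\kappa$ and $\varepsilon>0$. There is a polynomial $h$ such that $B_\kappa(h)<0$ and every maximizer $g$ of $T_h$ on $\mathcal C_\kappa$ satisfies $\|g-g_0\|<\varepsilon$.*

*Proof.* By Lemma 1 and linear interpolation, we may assume that $g_0'=J^{-\alpha}$ with $J$ piecewise affine. The functional $\phi(g)=\int_0^1xg(x)\,dx$ is positive on $\mathcal C_\kappa$. By compactness, $\phi_0\leqslant\phi\leqslant1$ there for some $\phi_0>0$. Put $g^\circ=g/\phi(g)$. The set

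$$\mathcal D=\{g\in\mathcal K_\kappa:\phi(g)=1\}=\{g^\circ:g\in\mathcal C_\kappa\}$$

is convex and compact.

We claim that $g_0^\circ$ is an extreme point of $\mathcal D$. Suppose that $g_0=g_1+g_2$ with nonzero $g_i\in\mathcal K_\kappa$ and $g_i'=J_i^{-\alpha}$. Then $J=\Phi(P)$, where $P=(J_1,J_2)$ and $\Phi$ is given by (2.2). If $x$ and $y$ lie in an interval on which $J$ is affine, then

$$J\Big(\frac{x+y}2\Big)\geqslant\Phi\Big(\frac{P(x)+P(y)}2\Big)\geqslant\frac{J(x)+J(y)}2=J\Big(\frac{x+y}2\Big).$$

Equality in the reverse Minkowski inequality forces $P(x)$ and $P(y)$ to be proportional. So $J_1/J_2$ is constant on each piece, and by continuity on $(0,1)$. Thus $g_1$ and $g_2$ are multiples of $g_0$, which proves the claim.

Let $\mathcal E=\{g\in\mathcal C_\kappa:\|g-g_0\|\geqslant\varepsilon\}$. If $\mathcal E$ is empty, take $h(x)=-x$. Otherwise $\mathcal E^\circ=\{g^\circ:g\in\mathcal E\}$ is a compact subset of $\mathcal D$ which does not contain $g_0^\circ$. By Milman's theorem, all extreme points of the closed convex hull of $\mathcal E^\circ$ belong to $\mathcal E^\circ$. Hence $g_0^\circ$ lies outside this hull, and there is $\ell\in L^2$ with

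$$\max_{\mathcal E^\circ}T_\ell<T_\ell(g_0^\circ)\leqslant M:=\max_{\mathcal D}T_\ell .$$

For $h_1(x)=\ell(x)-Mx$ we have $T_{h_1}(g)=\phi(g)[T_\ell(g^\circ)-M]$. So $B_\kappa(h_1)=0$, and $T_{h_1}\leqslant-3\eta$ on $\mathcal E$ for some $\eta>0$. The function $h_2(x)=h_1(x)-\eta x$ then satisfies

$$-\eta\leqslant B_\kappa(h_2)\leqslant-\eta\phi_0,\qquad T_{h_2}\leqslant-3\eta\ \text{ on }\mathcal E .$$

Choose a polynomial $h$ with $\|h-h_2\|<\eta\phi_0$. Then $-2\eta<B_\kappa(h)<0$, whereas $T_h<-2\eta$ on $\mathcal E$. □

For example, with $\kappa=0$ there are $L$-statistics with strictly negative bounds whose extremal distributions are all arbitrarily close to the normal one. In general, a closed subset of $\mathcal C_\kappa$ which contains a maximizer for every $L$-statistic with a negative bound must be the whole of $\mathcal C_\kappa$.
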